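# TREE-DEPTH AND LOW-RANK SOLUTIONS OF SPARSE LINEAR MATRIX INEQUALITIES WITHOUT STRICT FEASIBILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Madani, Sojoudi, Fazelnia and Lavaei showed that a linear objective, designed from a sparsity graph alone, forces every optimal completion of a positive definite matrix to have rank at most the treewidth plus one. This paper asks what a fixed linear objective can guarantee when the data may be singular. The answer is governed by tree-depth. For every graph of tree-depth $d$, we give an explicit objective whose optimal points all have rank at most $d$, for all feasible data. No linear objective guarantees a smaller rank on $d$ disjoint copies of the graph. On a single graph, the best guarantee is at least $d-1$ for forests and at least $d-O(t\log t)$ for treewidth $t\ge2$, and the order of this error term is sharp. In particular, paths require logarithmic rank. The results hold over the real and complex fields. The lower bounds allow auxiliary rows and columns, provided that the guarantee is invariant under their rescaling.

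## 1. Introduction

Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$, $\mathbb F_n$ is the real vector space of $n\times n$ Hermitian matrices over $\mathbb F$, and $\mathbb F_n^+$ is its positive semidefinite cone. We study the linear matrix inequality (LMI)

$$\text{find } \mathbf X\in\mathbb F_n^+\quad\text{such that}\quad \operatorname{trace}\{\mathbf M_k\mathbf X\}\le a_k,\quad k=1,\dots,p. \tag{1.1}$$

Its sparsity graph $\mathcal G$ has vertices $1,\dots,n$ and joins $i\ne j$ whenever some $\mathbf M_k$ has a nonzero $(i,j)$ entry. A matrix $\mathbf X\succeq0$ is a *completion* of $\mathbf X^{\rm ref}\succeq0$ if the two agree on the diagonal and on the edges of $\mathcal G$. Every completion of a solution of (1.1) is again a solution.

This paper addresses the following question. *How small a rank can one linear objective, chosen from $\mathcal G$ alone, guarantee for every optimal completion of every positive semidefinite matrix?*

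**1.1. Low-Rank Completion and Strict Feasibility.** Every positive semidefinite matrix has a completion of rank at most $\operatorname{tw}(\mathcal G)+1$, where $\operatorname{tw}$ denotes treewidth [2, 3]. An extension to sparse plus low-rank constraints appears in [4]. These results do not say that a given convex program will return such a completion.

The paper [1] provides a guarantee of that stronger kind. Its Optimization A minimizes a weighted sum of entries selected through a tree decomposition of width $t$. If $\mathbf X^{\rm ref}$ is positive definite, then every optimal completion has rank at most $t+1$, whatever the nonzero weights are [1, Theorem 4.2]. For singular $\mathbf X^{\rm ref}$, the same paper uses a second program that depends on the data. Its size is determined by the ranks of submatrices of $\mathbf X^{\rm ref}$, and its weights must satisfy a genericity condition relative to $\mathbf X^{\rm ref}$ [1, Theorem 5.4].

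Singular data are common. A single singular $2\times2$ block on an edge rules out a positive definite completion, and almost all edges have this property in the power flow examples of [1]. Degeneracy of completion problems has been studied through facial reduction and singularity degree [5, 6]. To our knowledge, its effect on the rank guaranteed by a fixed objective has not been studied. Generic objectives obey bounds of Barvinok–Pataki type [7, 8, 9], but these are of order $\sqrt n$ even for a path.

**1.2. Objectives That Are Independent of the Data.** Let $\rho(\mathcal G)$ denote the best guarantee in the question above, and let $d=\operatorname{td}(\mathcal G)$ be the tree-depth of $\mathcal G$. As in [1], the objective may involve auxiliary rows and columns. In that case we require the guarantee to survive positive rescalings of them, as does every guarantee that depends only on the locations of the weights (see Definition 2.2). We prove the following.

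1. Every graph satisfies $\rho(\mathcal G)\le d$. The bound is achieved by one semidefinite program that needs no strict feasibility, genericity, auxiliary variables or initial feasible point (Theorems 4.1 and 4.3).
2. The disjoint union of $d$ copies of $\mathcal G$ has $\rho=d$. Adding a vertex adjacent to all others gives a connected graph with $\rho=d+1$, even for data with unit diagonal (Corollary 5.4).
3. Every graph of treewidth $t$ satisfies
$$d-(t+1)\big(1+\lceil\log_2(t+1)\rceil\big)\le\rho(\mathcal G)\le d,$$
and forests satisfy $\rho\ge d-1$. The order $t\log t$ of the error is sharp. On all graphs, $\rho$ and $d$ are polynomially related (Theorems 6.2 and 6.4).

Consequently, a class of graphs admits a bounded guarantee for all data if and only if it has bounded tree-depth. The lower bounds concern guarantees on *every* optimal point, as in [1]. They do not restrict procedures that adapt freely to the data.

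**1.3. Related Techniques.** Reflecting part of a configuration across a separator is a standard tool in rigidity theory [10], and related folding arguments appear in [3, 11]. Section 3 gives a linear-algebraic counterpart of the description of tree-depth by centered colorings [12]. Lemma 6.1 is a Helly-type argument like the one in [13, Theorem 4.1]. Lemma 6.3 is a version of the known generic rank bounds that is uniform in the data, proved with the Minty parametrization as in [14].

**1.4. Simple Illustrative Examples.** In the next three examples, $\mathcal G$ is the path $1,2,\dots,n$.

EXAMPLE 1. With the bags $\{i,i+1\}$, the construction of [1] minimizes $\sum_i t_i\operatorname{Re}X_{i,i+2}$ and guarantees rank two for positive definite data. Let $\mathbf X^{\rm ref}$ be diagonal, with ones in positions $1,4,7,\dots$ and zeros elsewhere. The objective vanishes on all its completions. Hence $\mathbf X^{\rm ref}$ is optimal, with rank $\lceil n/3\rceil$.

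EXAMPLE 2. Let $n=2^d-1$, and let $2^{\nu(i)}$ be the largest power of two dividing $i$. Maximize the sum of all entries $X_{ij}$ with $\nu(i)=\nu(j)$. By Theorem 4.1, every optimal completion has rank at most $d$, whatever the data. For $n=1023$, this bound is $10$, whereas the rank in Example 1 is $341$.

EXAMPLE 3. Let $n=7$, and let $\mathbf T\in\mathbb F_7$ be any weight matrix. Section 3 yields nonzero vectors $x_1,x_2,x_3$, supported on subpaths of $\{1\}$, $\{2,3\}$ and $\{4,5,6,7\}$, with $x_a^*\mathbf Tx_b=0$ for $a\neq b$. The objective $\operatorname{trace}\{\mathbf T\mathbf X\}$ is constant on the completions of $\sum_ax_ax_a^*$. Thus this matrix of rank three is optimal, although the treewidth is one.

## 2. Notations and Definitions

The symbol $(\cdot)^*$ denotes the conjugate transpose, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The subgraph induced by $U$ is $\mathcal G[U]$. The disjoint union of $N$ copies of $\mathcal G$ is $N\mathcal G$. The graph $\mathcal G^+$ is obtained by adding one vertex adjacent to all others. A vector $x\in\mathbb F^n$ is *connected* if it is nonzero and its support induces a connected subgraph.

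We repeatedly use the fact that a vector space over $\mathbb F$ is not a finite union of proper subspaces.

DEFINITION 2.1 (Tree-depth). *An elimination forest of $\mathcal G$ is a rooted forest on its vertex set such that the ends of every edge of $\mathcal G$ are an ancestor and a descendant. Roots have level $1$, their children have level $2$, and so on. The height is the largest level, and $\operatorname{td}(\mathcal G)$ is the minimum height of an elimination forest.*

Tree-depth does not increase on subgraphs, is the maximum over connected components, and is $0$ for the empty graph. A connected graph satisfies

$$\operatorname{td}(\mathcal G)=1+\min_v\operatorname{td}(\mathcal G-v). \tag{2.1}$$

The path $\mathcal P_n$ on $n$ vertices has tree-depth $\lceil\log_2(n+1)\rceil$ [12]. A tree decomposition of width $t$ can be converted in polynomial time into an elimination forest of height $O((t+1)\log n)$ [15].

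**Optimization A** [1]**:** *Given $m\ge n$, $\mathbf T\in\mathbb F_m$, $\mathbf X^{\rm ref}\in\mathbb F_n^+$ and positive numbers $\delta=(\delta_1,\dots,\delta_{m-n})$,*

$$\begin{aligned}
\underset{\overline{\mathbf X}\in\mathbb F_m^+}{\text{minimize}}\quad&\operatorname{trace}\{\mathbf T\overline{\mathbf X}\}\\
\text{subject to}\quad&\overline X_{ij}=X^{\rm ref}_{ij},&& i=j\le n\ \text{ or }\ (i,j)\in\mathcal E_{\mathcal G},\\
&\overline X_{n+j,n+j}=\delta_j,&& j=1,\dots,m-n.
\end{aligned}\tag{2.2}$$

The feasible set is nonempty and compact. The leading $n\times n$ block of an optimal point is called a *subsolution*, and the last $m-n$ indices are *auxiliary*.

DEFINITION 2.2 (Guarantee). *Let $\rho(\mathcal G,\mathbf T)$ be the largest rank of a subsolution of (2.2), over all $\mathbf X^{\rm ref}\in\mathbb F_n^+$ and all positive $\delta$. Let $\rho(\mathcal G)$ be the minimum of $\rho(\mathcal G,\mathbf T)$ over all $m\ge n$ and $\mathbf T\in\mathbb F_m$.*

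There is no $\delta$ when $m=n$. When $m>n$, the paper [1] sets every $\delta_j=1$. Varying $\delta$ is equivalent to keeping that choice and rescaling the auxiliary rows and columns of $\mathbf T$, which preserves its zero pattern. All upper bounds on $\rho$ below are achieved with $m=n$, and all lower bounds on $\rho$ hold for every $m$.

## 3. Connection Between Connected Vectors and Tree-Depth

This section determines how many linear equations are needed to exclude all connected vectors. Both the upper and the lower bounds rest on the answer.

DEFINITION 3.1. *A matrix $\mathbf B\in\mathbb F^{k\times n}$ is centered for $\mathcal G$ if its kernel contains no connected vector. A level matrix of an elimination forest of height $d$ is a $d\times n$ matrix whose $(c,i)$ entry is nonzero exactly when vertex $i$ has level $c$.*

THEOREM 3.2. *The following statements hold:*

*a) Every level matrix is centered.*

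*b) Every centered matrix has rank at least $\operatorname{td}(\mathcal G)$.*

*Proof.* For Part (a), let $x$ be connected with support $C$, and let $i\in C$ have the smallest level, say $c$. Any edge leaving the subtree rooted at $i$ ends at a proper ancestor of $i$, and no such ancestor belongs to $C$. Since $\mathcal G[C]$ is connected, $C$ lies in that subtree. Thus $i$ is its only vertex of level $c$, and $(\mathbf Bx)_c=B_{ci}x_i\ne0$.

For Part (b), let $\mathbf B_U$ consist of the columns indexed by $U$. We prove that $\operatorname{td}(\mathcal G[U])\le\operatorname{rank}\{\mathbf B_U\}$ by induction on $|U|$. The empty case is trivial, and the disconnected case follows by considering components.

Suppose that $\mathcal G[U]$ is connected. Every vector in $\ker\mathbf B_U$ then has a zero coordinate. Hence this kernel lies in one coordinate hyperplane $\{x_i=0\}$. This means that column $i$ is not a linear combination of the other columns of $\mathbf B_U$. Therefore,

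$$\operatorname{td}(\mathcal G[U])\le1+\operatorname{td}(\mathcal G[U\setminus\{i\}])\le1+\operatorname{rank}\{\mathbf B_{U\setminus\{i\}}\}=\operatorname{rank}\{\mathbf B_U\}.\qquad\square$$

## 4. Low-Rank Solutions via Elimination Forests

The rank bound in [1] is derived from an optimal dual matrix, which need not exist for singular data. The next proof uses only the primal problem.

THEOREM 4.1. *Let $\mathbf B\in\mathbb F^{k\times n}$ be centered for $\mathcal G$, and let*

$$\mathbf T=-\mathbf B^*\mathbf B\qquad\text{or}\qquad\mathbf T=\begin{bmatrix}0&\mathbf B^*\\ \mathbf B&0\end{bmatrix}. \tag{4.1}$$

*For every $\mathbf X^{\rm ref}\succeq0$ and every positive $\delta$, every optimal point of (2.2) has rank at most $k$. In particular, $\rho(\mathcal G)\le\operatorname{td}(\mathcal G)$.*

*Proof.* Write an optimal point as the Gram matrix of the columns of $\mathbf V=[v_1\cdots v_n]$ in the first case, and of $[\mathbf V\ \ \mathbf Z]$ with $\mathbf Z=[z_1\cdots z_k]$ in the second. Let $s_1,\dots,s_k$ be the columns of $\mathbf V\mathbf B^*$. The two objective values are

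$$-\|\mathbf V\mathbf B^*\|^2\qquad\text{and}\qquad2\operatorname{Re}\sum_{c=1}^kz_c^*s_c. \tag{4.2}$$

Let $L$ be the span of the $s_c$ in the first case, and the span of the $z_c$ in the second. Let $\mathbf P$ be the orthogonal projector onto $L^\perp$. In the second case, the only constraint on $z_c$ is its positive length, so optimality forces $s_c$ to be a multiple of $z_c$. Hence, in both cases,

$$\mathbf P\mathbf V\mathbf B^*=0. \tag{4.3}$$

Since $\dim L\le k$, it suffices to show that every $v_i$ lies in $L$.

Suppose otherwise, and let $C$ be a component of the subgraph induced by $\{i:\mathbf Pv_i\ne0\}$. Let $\mathbf E$ be the diagonal indicator matrix of $C$, and define

$$\mathbf V'=\mathbf V-2\mathbf P\mathbf V\mathbf E.$$

This applies the isometry $\mathbf I-2\mathbf P$ to the vectors indexed by $C$. The isometry fixes the vector of every neighbor of $C$ outside $C$, because that vector lies in $L$. Thus $\mathbf V'$ has the same lengths and the same inner products on edges as $\mathbf V$, and it is feasible.

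We claim that

$$\mathbf P\mathbf V\mathbf E\mathbf B^*=0. \tag{4.4}$$

In the first case, (4.3) gives

$$\|\mathbf V'\mathbf B^*\|^2=\|\mathbf V\mathbf B^*\|^2+4\|\mathbf P\mathbf V\mathbf E\mathbf B^*\|^2,$$

so (4.4) follows from optimality. In the second case, $\mathbf Z^*\mathbf P=0$ shows that $[\mathbf V'\ \ \mathbf Z]$ has the same objective value as $[\mathbf V\ \ \mathbf Z]$. It is therefore optimal, and (4.3) holds for $\mathbf V'$ as well. Subtracting the two identities gives (4.4).

Choose $y$ such that $v_i^*\mathbf Py\ne0$ for all $i\in C$. The vector $x=\mathbf E\mathbf V^*\mathbf Py$ has support $C$, and $\mathbf Bx=0$ by (4.4). This contradicts the assumption that $\mathbf B$ is centered. The last assertion follows from Theorem 3.2(a). □

Weights on the diagonal and on the edges of $\mathcal G$ only add a constant to the objective of (2.2). The second form in (4.1) therefore gives a guarantee that depends only on the locations of the weights.

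COROLLARY 4.2. *Given an elimination forest of height $d$, form $\mathcal G'$ from $\mathcal G$ by adding $d$ auxiliary vertices, the $c$-th of which is joined to the vertices of level $c$. Then $\rho(\mathcal G,\mathbf T)\le d$ for every Hermitian $\mathbf T$ whose nonzero off-diagonal entries correspond exactly to the edges of $\mathcal G'$.*

The first form can be applied directly to the LMI.

**Optimization D:** *Let $\mathbf B$ be the $0$–$1$ level matrix of an elimination forest of $\mathcal G$, and let $\mathbf T_D=(n+1)\mathbf I-\mathbf B^*\mathbf B$. Minimize $\operatorname{trace}\{\mathbf T_D\mathbf X\}$ over the solutions of (1.1).*

THEOREM 4.3. *If (1.1) is feasible, then Optimization D attains its minimum. Every minimizer has rank at most the height of the elimination forest.*

*Proof.* The matrix $\mathbf B\mathbf B^*$ is diagonal with entries at most $n$, so $\mathbf T_D\succeq\mathbf I$. The feasible sublevel sets are therefore compact. A minimizer is optimal among its own completions, all of which have the same trace. Theorem 4.1 now applies with this minimizer as $\mathbf X^{\rm ref}$. □

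## 5. High-Rank Solutions via Orthogonal Connected Vectors

We now construct, for an arbitrary objective, data on which it cannot distinguish between completions.

Call $\mathbf X^{\rm ref}\succeq0$ *flat for* $\mathbf S\in\mathbb F_n$ if every completion $\mathbf X$ satisfies

$$\operatorname{range}\{\mathbf X\}\subseteq\operatorname{range}\{\mathbf X^{\rm ref}\}\quad\text{and}\quad\operatorname{trace}\{\mathbf S\mathbf X\}=\operatorname{trace}\{\mathbf S\mathbf X^{\rm ref}\}.$$

LEMMA 5.1. *Let $\mathbf S_1,\dots,\mathbf S_q\in\mathbb F_n$. Suppose that $\mathcal H_1,\dots,\mathcal H_r$ are vertex-disjoint subgraphs of $\mathcal G$ with $\operatorname{td}(\mathcal H_a)>q(a-1)$ for each $a$. Then there is a matrix $\mathbf Y=[x_1\cdots x_r]$, with $x_a$ connected and supported in $\mathcal H_a$, such that:*

*a) Every $\mathbf Y^*\mathbf S_l\mathbf Y$ is diagonal.*

*b) Every completion of $\mathbf Y\mathbf Y^*$ equals $\mathbf Y\mathbf W\mathbf Y^*$ for some $\mathbf W\succeq0$ with unit diagonal.*

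*In particular, $\mathbf Y\mathbf Y^*$ has rank $r$ and is flat for every $\mathbf S_l$. The same conclusions hold after multiplying $\mathbf Y$ by a positive scalar.*

*Proof.* Choose the columns successively. At step $a$, restrict the $q(a-1)$ rows $x_b^*\mathbf S_l$, with $b<a$, to the vertices of $\mathcal H_a$. By Theorem 3.2(b), the resulting matrix is not centered for $\mathcal H_a$. Let $x_a$ be a connected vector in its kernel, extended by zeros. Since each $\mathbf S_l$ is Hermitian, this proves Part (a).

For Part (b), write a completion as $\mathbf V^*\mathbf V$. Its diagonal forces $v_i=0$ outside the supports of the $x_a$. If $i$ and $j$ are adjacent vertices in the support of $x_a$, then $v_i/\overline{x_a(i)}$ and $v_j/\overline{x_a(j)}$ are unit vectors with inner product $1$, so they are equal. By connectivity, there is a unit vector $u_a$ with $v_i=\overline{x_a(i)}\,u_a$ throughout that support. Hence $\mathbf V=\mathbf U\mathbf Y^*$ for $\mathbf U=[u_1\cdots u_r]$, and we take $\mathbf W=\mathbf U^*\mathbf U$.

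Finally, $\operatorname{trace}\{\mathbf S_l\mathbf Y\mathbf W\mathbf Y^*\}=\sum_ax_a^*\mathbf S_lx_a$ does not depend on $\mathbf W$. □

The next lemma removes the auxiliary indices.

LEMMA 5.2. *For every $\mathbf T\in\mathbb F_m$ there is $\mathbf S\in\mathbb F_n$ with the following property. If $\mathbf X^{\rm ref}\neq0$ is flat for $\mathbf S$, then it is a subsolution of (2.2) for some positive $\delta$.*

*Proof.* If $m=n$, take $\mathbf S=\mathbf T$. Otherwise, partition $\mathbf T$ into blocks with $\mathbf T_{11}\in\mathbb F_n$. Choose $\mu$ such that $\mathbf A=\mathbf T_{22}+\mu\mathbf I\succ0$, and set

$$\mathbf S=\mathbf T_{11}-\mathbf T_{12}\mathbf A^{-1}\mathbf T_{21},\qquad
\boldsymbol\Psi=\begin{bmatrix}\mathbf T_{12}\mathbf A^{-1}\mathbf T_{21}&\mathbf T_{12}\\ \mathbf T_{21}&\mathbf A\end{bmatrix}\succeq0.$$

Then $\mathbf T=\boldsymbol\Psi+\operatorname{diag}\{\mathbf S,-\mu\mathbf I\}$.

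Write $\mathbf X^{\rm ref}=\mathbf Y\mathbf Y^*$ with $\mathbf Y$ of full column rank $r$. Put $\mathbf Q=\operatorname{diag}\{\mathbf Y,\mathbf I_{m-n}\}$ and $\boldsymbol\Phi_0=\mathbf Q^*\boldsymbol\Psi\mathbf Q$. The kernel of $\boldsymbol\Phi_0$ contains $(c,-\mathbf A^{-1}\mathbf T_{21}\mathbf Yc)$ for every $c\in\mathbb F^r$.

Start with $\boldsymbol\Phi=\boldsymbol\Phi_0$. If some coordinate $j>r$ vanishes identically on $\ker\boldsymbol\Phi$, then the coordinate vector $e_j$ equals $\boldsymbol\Phi w$ for some $w$, and $w^*\boldsymbol\Phi w>0$. Replace $\boldsymbol\Phi$ by

$$\boldsymbol\Phi-\frac{e_je_j^*}{w^*\boldsymbol\Phi w}.$$

This matrix is positive semidefinite by the Cauchy–Schwarz inequality. Its kernel contains the previous kernel and also $w$, so the process terminates. We obtain

$$\boldsymbol\Phi=\boldsymbol\Phi_0-\operatorname{diag}\{0,\mathbf D\}\succeq0,$$

where $\mathbf D$ is real and diagonal, $\ker\boldsymbol\Phi\supseteq\ker\boldsymbol\Phi_0$, and no coordinate $j>r$ vanishes identically on $\ker\boldsymbol\Phi$.

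The kernel projects onto the first $r$ coordinates surjectively. It therefore has a basis matrix $\mathbf N$ whose first $r$ rows are $[\mathbf I_r\ \ 0]$. Let

$$\mathbf W=\mathbf N\mathbf N^*,\qquad\delta_j=W_{r+j,r+j}>0.$$

The matrix $\mathbf Q\mathbf W\mathbf Q^*$ is feasible for (2.2), and its leading block is $\mathbf X^{\rm ref}$.

Consider any feasible point, written as the Gram matrix of $[\mathbf V\ \ \mathbf Z]$. The range condition in the definition of flatness gives $\mathbf V=\mathbf U\mathbf Y^*$ for some $\mathbf U$. The point thus equals $\mathbf Q\mathbf W'\mathbf Q^*$, where $\mathbf W'\succeq0$ is the Gram matrix of $[\mathbf U\ \ \mathbf Z]$. By the trace condition, its objective value is

$$\operatorname{trace}\{\mathbf S\mathbf X^{\rm ref}\}+\sum_j(D_{jj}-\mu)\delta_j+\operatorname{trace}\{\boldsymbol\Phi\mathbf W'\}.$$

The last term is nonnegative and vanishes for $\mathbf W'=\mathbf W$. Hence $\mathbf Q\mathbf W\mathbf Q^*$ is optimal. □

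THEOREM 5.3. *Suppose that $\mathcal G$ contains vertex-disjoint subgraphs $\mathcal H_1,\dots,\mathcal H_r$ with $\operatorname{td}(\mathcal H_a)\ge a$ for each $a$. Then:*

*a) $\rho(\mathcal G)\ge r$.*

*b) $\rho(\mathcal G^+)\ge r+1$, even if $\mathbf X^{\rm ref}$ is required to have unit diagonal.*

*Proof.* For Part (a), fix $\mathbf T$ and take $\mathbf S$ from Lemma 5.2. Lemma 5.1 with $q=1$ provides a flat matrix of rank $r$, and this matrix is a subsolution.

For Part (b), apply the same lemmas to $\mathcal G^+$, and call its new vertex $0$. Scale $\mathbf Y$ so that all its entries have modulus less than one. Define

$$\alpha_i=\Big(1-\sum_a|x_a(i)|^2\Big)^{1/2},\qquad\mathbf X^{\rm ref}=\alpha\alpha^*+\mathbf Y\mathbf Y^*.$$

Row $0$ of $\mathbf Y$ vanishes and $\alpha_0=1$. Thus $\mathbf X^{\rm ref}$ has unit diagonal and rank $r+1$.

Column $0$ of any completion $\mathbf X$ is $\alpha$, so $\mathbf X-\alpha\alpha^*\succeq0$ by a Schur complement. This difference is a completion of $\mathbf Y\mathbf Y^*$. Lemma 5.1 shows that $\mathbf X^{\rm ref}$ is flat for $\mathbf S$, and Lemma 5.2 finishes the proof. □

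COROLLARY 5.4. *The following statements hold:*

*a) If $d=\operatorname{td}(\mathcal G)$ and $N\ge d$, then $\rho(N\mathcal G)=d$ and $\rho((N\mathcal G)^+)=d+1$. The second equality persists for data with unit diagonal.*

*b) $\lfloor\log_2(n+1)\rfloor\le\rho(\mathcal P_n)\le\lceil\log_2(n+1)\rceil$.*

*c) Computing $\rho$ is NP-hard, even for chordal graphs.*

*Proof.* The upper bounds follow from Theorem 4.1. For the lower bounds, apply Theorem 5.3 to $d$ of the copies in Part (a), and to disjoint subpaths with $1,2,4,\dots$ vertices in Part (b). Part (c) follows from $\rho(n\mathcal G)=\operatorname{td}(\mathcal G)$, because tree-depth is NP-hard on chordal graphs [16]. □

The argument also shows that a good objective encodes an elimination forest. If $\rho((r+1)\mathcal G,\mathbf T)\le r$, then the construction in Lemma 5.1 must fail on some copy. It fails at a centered matrix with at most $r$ rows. The recursion in Theorem 3.2(b) converts that matrix into an elimination forest of height at most $r$.

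Since the bad instances arise from ties, one may try to break the ties with further objectives. A bounded number of them improves the guarantee by at most a constant factor in the following sense.

COROLLARY 5.5. *Let $r=\lceil\operatorname{td}(\mathcal G)/q\rceil$. For any $q$ linear objectives without auxiliary indices on $r\mathcal G$, there is a matrix $\mathbf X^{\rm ref}\succeq0$ of rank $r$ on whose completions all $q$ objectives are constant. This matrix also has a completion of rank one.*

*Proof.* Apply Lemma 5.1 to the $r$ copies. No edge joins two different supports, so $yy^*$ is a completion for $y=\sum_ax_a$. □

Thus neither a lexicographic ordering of these objectives nor a data-dependent linear combination of them can exclude the completion of rank $r$.

## 6. Bounds for Arbitrary Graphs

To apply Theorem 5.3 to a single graph, we need disjoint subgraphs of large tree-depth. Set $w=1$ if $\mathcal G$ is a forest, and $w=\operatorname{tw}(\mathcal G)+1$ otherwise.

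LEMMA 6.1. *Let $p\ge1$. Every subgraph $\mathcal H\subseteq\mathcal G$ with $\operatorname{td}(\mathcal H)\ge p+w$ contains two vertex-disjoint subgraphs of tree-depth at least $p$.*

*Proof.* Otherwise, the connected subgraphs of $\mathcal H$ with tree-depth at least $p$ intersect pairwise. In a tree decomposition, the bags meeting a connected subgraph form a subtree. By the Helly property of subtrees, one bag meets all these subgraphs. If $\mathcal G$ is a forest, the same property gives a single vertex common to all of them. In either case, deleting at most $w$ vertices leaves tree-depth at most $p-1$. Hence $\operatorname{td}(\mathcal H)\le p-1+w$, a contradiction. □

THEOREM 6.2. *The following statements hold:*

*a) Every graph satisfies*
$$\operatorname{td}(\mathcal G)-w\big(1+\lceil\log_2w\rceil\big)\le\rho(\mathcal G)\le\operatorname{td}(\mathcal G). \tag{6.1}$$
*In particular, $\rho\ge\operatorname{td}-1$ for forests.*

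*b) There is an absolute constant $K$ such that every graph satisfies $\operatorname{td}(\mathcal G)\le K\rho^3\log_2^K(2\rho)$, where $\rho=\rho(\mathcal G)$.*

*Proof.* Let $r$ be the left side of (6.1), and assume that $r\ge1$. After $\lceil\log_2w\rceil$ rounds of splitting by Lemma 6.1, we have at least $w$ disjoint subgraphs of tree-depth at least $r+w$.

Now suppose that $w$ disjoint subgraphs of tree-depth at least $p+w$ are available, with $p\ge1$. Split each of them, obtaining $2w$ subgraphs of tree-depth at least $p$. Reserve $w$ of these as $\mathcal H_p,\dots,\mathcal H_{p-w+1}$, omitting nonpositive indices. Continue with the other $w$ subgraphs, replacing $p$ by $p-w$. Starting from $p=r$, this produces the subgraphs required by Theorem 5.3 and proves Part (a).

For Part (b), we use a theorem of Chekuri and Chuzhoy [17, Theorem 1.1]: a graph of treewidth $t$ has $h$ vertex-disjoint subgraphs of treewidth at least $p$ whenever $hp^2\le t/\operatorname{polylog}t$. Tree-depth is at least treewidth. By Theorem 5.3, such subgraphs cannot exist for $h=p=\rho+1$. Hence $t\le K_0\rho^3\log_2^{K_0}(2\rho)$ for an absolute constant $K_0$. Substituting this into (6.1) completes the proof. □

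The error term in (6.1) cannot be removed. To show this, we use a generic bound that holds for all data simultaneously.

LEMMA 6.3. *Every graph satisfies $\rho(\mathcal G)\le\sqrt{2(n+|\mathcal E_{\mathcal G}|)}$.*

*Proof.* Let $\mathcal L\subseteq\mathbb F_n$ consist of the matrices supported on the diagonal and the edges, and let $M=\dim\mathcal L$. Let $\Gamma$ be the set of pairs $(\mathbf T,\mathbf X)\in\mathcal L^\perp\times\mathbb F_n^+$ such that $\mathbf X$ minimizes the objective $\mathbf T$ over its own completions. This set is semialgebraic.

The map $(\mathbf T,\mathbf X)\mapsto\mathbf X-\mathbf T$ is injective on $\Gamma$. Indeed, if $\mathbf X-\mathbf X'=\mathbf T-\mathbf T'\in\mathcal L^\perp$, then $\mathbf X$ and $\mathbf X'$ are completions of each other. Adding their optimality inequalities gives

$$0\le\operatorname{trace}\{(\mathbf T-\mathbf T')(\mathbf X'-\mathbf X)\}=-\|\mathbf X-\mathbf X'\|^2.$$

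It follows that $\dim\Gamma\le\dim\mathcal L^\perp+M$. By semialgebraic triviality [18, Sections 2.8 and 9.3], the fiber $\Gamma_{\mathbf T}$ has dimension at most $M$ for almost every $\mathbf T\in\mathcal L^\perp$. Fix such a matrix $\mathbf T$.

Let $\mathbf X\in\Gamma_{\mathbf T}$ have rank $r$, and let $\mathbf X'\succeq0$ have range contained in that of $\mathbf X$. If $\mathbf X'$ had a strictly better completion $\mathbf X''$, then $\mathbf X-\varepsilon\mathbf X'+\varepsilon\mathbf X''$ would be a strictly better completion of $\mathbf X$ for small $\varepsilon>0$. Hence $\Gamma_{\mathbf T}$ contains a copy of $\mathbb F_r^+$, and $\dim\mathbb F_r\le M$. This reads $r(r+1)/2\le n+|\mathcal E_{\mathcal G}|$ over $\mathbb R$ and $r^2\le n+2|\mathcal E_{\mathcal G}|$ over $\mathbb C$. □

THEOREM 6.4. *There are positive constants $c$ and $K$ such that:*

*a) Graphs of arbitrarily large treewidth $t$ satisfy $\operatorname{td}-\rho\ge c\,t\log t$.*

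*b) Graphs $\mathcal H$ of arbitrarily large tree-depth $d$ satisfy $\rho(N\mathcal H)\le K\sqrt{Nd}$ for every $N\ge1$.*

*Proof.* Cubic expanders have no small balanced separators [19]. Thus there are a constant $\gamma>0$ and arbitrarily large cubic graphs $\mathcal H$, on $k$ vertices, with the following property. For some integer $s\ge\gamma k$, deleting any set of at most $2s$ vertices leaves a component with more than $k/2$ vertices.

Let $\mathcal G_j$ be the Cartesian product of $\mathcal H$ and $\mathcal P_{2^j}$. We claim that

$$\operatorname{td}(\mathcal G_j)\ge s(j+1). \tag{6.2}$$

Consider an interval $I$ of the path and a vertex set $R$ of $\mathcal G_j$ with at most $2s$ elements in $\mathcal V_{\mathcal H}\times I$. Delete the projections of these elements from $\mathcal H$, and let $C$ be the component with more than $k/2$ vertices. Let $D(R,I)$ be the component of $\mathcal G_j-R$ containing $C\times I$.

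Any two subsets of $\mathcal V_{\mathcal H}$ with more than $k/2$ elements intersect. Therefore, whenever both sides are defined,

$$D(R,I')=D(R,I)\ \text{ for } I'\subseteq I,\qquad D(R\cup\{v\},I)\subseteq D(R,I)-v.$$

Begin with $R=\varnothing$ and the whole path as $I$. Perform $j+1$ phases, each starting with at most $s$ elements of $R$ in $\mathcal V_{\mathcal H}\times I$. During a phase, add to $R$, $s$ times in succession, a vertex attaining the minimum in (2.1) for the current $D(R,I)$. Each addition lowers the tree-depth of $D(R,I)$ by at least one. Between phases, replace $I$ by a half that contains at most $s$ elements of $R$. This proves (6.2).

For Part (a), take $j=\lfloor\log_2k\rfloor$. The graph $\mathcal G_j$ has at most $7k^2/2$ vertices and edges in total, so $\rho(\mathcal G_j)<3k$ by Lemma 6.3. Its treewidth is less than $2k$, as shown by bags consisting of two consecutive layers. By (6.2), $\operatorname{td}-\rho=\Omega(k\log k)$. The treewidths are unbounded by (6.1).

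For Part (b), the case $j=0$ gives $d=\operatorname{td}(\mathcal H)\ge\gamma k$, whereas Lemma 6.3 gives $\rho(N\mathcal H)\le\sqrt{5Nk}$. □

Part (b) shows that the number of copies in Corollary 5.4(a) is optimal up to a constant factor. It also shows that the exponent $3$ in Theorem 6.2(b) cannot be reduced below $2$.

## 7. Applications

**7.1. Penalized Semidefinite Relaxations.** Suppose that $\operatorname{trace}\{\mathbf F_0\mathbf X\}$ attains its minimum over (1.1) at $\mathbf X^\star$, and include the nonzero entries of $\mathbf F_0$ in the sparsity graph. For any $\varepsilon>0$, replace $\mathbf F_0$ by $\mathbf F_0+\varepsilon\mathbf T_D$.

Since $\mathbf T_D\succeq\mathbf I$, the new minimum is attained. Every minimizer is optimal for $\mathbf T_D$ among its own completions, so its rank is at most the height of the elimination forest. Comparison with $\mathbf X^\star$ shows that its original cost exceeds the optimum by at most $\varepsilon(n+1)\operatorname{trace}\{\mathbf X^\star\}$. Neither a constraint qualification nor a smallness condition on $\varepsilon$ is needed for the rank bound.

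**7.2. Distributed Control.** In the control problem of [1, Section 8.2] with diagonal gain and cost matrices, deleting one vertex from the sparsity graph leaves stars and isolated vertices. Its tree-depth is therefore at most three. Whenever that relaxation attains its optimum, the penalty above makes every minimizer have rank at most three. This matches the rank bound stated in [1] and requires no positive definite optimal point.

## 8. Conclusions

When the data may be singular, tree-depth replaces treewidth as the parameter that controls the rank guaranteed by a fixed linear objective. An elimination forest supplies an explicit objective whose minimizers all have rank at most its height. In the model of Definition 2.2, an optimal forest gives the best possible guarantee on sufficiently many copies of any graph. On a single graph, it is within one of the best guarantee for forests and within $O(t\log t)$ for treewidth $t\ge2$.

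We have not determined whether $\rho=\operatorname{td}$ for every forest, or the correct exponent in Theorem 6.2(b). The lower bounds also leave open nonlinear objectives, randomized weights, and auxiliary weights tuned to a single value of $\delta$.

## REFERENCES

[1] R. Madani, S. Sojoudi, G. Fazelnia, and J. Lavaei, "Finding low-rank solutions of sparse linear matrix inequalities using convex optimization," *SIAM Journal on Optimization*, vol. 27, 2017.

[2] J. Dancis, "Positive semidefinite completions of partial Hermitian matrices," *Linear Algebra and its Applications*, vol. 175, 1992.

[3] M. Laurent and A. Varvitsiotis, "A new graph parameter related to bounded rank positive semidefinite matrix completions," *Mathematical Programming*, vol. 145, 2014.

[4] T. Tang and K.-C. Toh, "Exploring chordal sparsity in semidefinite programming with sparse plus low-rank data matrices," arXiv:2410.23849.

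[5] D. Drusvyatskiy and H. Wolkowicz, "The many faces of degeneracy in conic optimization," *Foundations and Trends in Optimization*, vol. 3, 2017.

[6] S. Tanigawa, "Singularity degree of the positive semidefinite matrix completion problem," *SIAM Journal on Optimization*, vol. 27, 2017.

[7] A. Barvinok, "Problems of distance geometry and convex properties of quadratic maps," *Discrete & Computational Geometry*, vol. 13, 1995.

[8] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Mathematics of Operations Research*, vol. 23, 1998.

[9] N. Boumal, V. Voroninski, and A. S. Bandeira, "Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs," *Communications on Pure and Applied Mathematics*, vol. 73, 2020.

[10] B. Hendrickson, "Conditions for unique graph realizations," *SIAM Journal on Computing*, vol. 21, 1992.

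[11] F. Göring, C. Helmberg, and M. Wappler, "Embedded in the shadow of the separator," *SIAM Journal on Optimization*, vol. 19, 2008.

[12] J. Nešetřil and P. Ossona de Mendez, *Sparsity: Graphs, Structures, and Algorithms*. Springer, 2012, Chapter 6.

[13] W. Czerwiński, W. Nadara, and M. Pilipczuk, "Improved bounds for the excluded-minor approximation of treedepth," arXiv:1904.13077.

[14] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, "Generic minimizing behavior in semialgebraic optimization," *SIAM Journal on Optimization*, vol. 26, 2016.

[15] H. L. Bodlaender, J. R. Gilbert, H. Hafsteinsson, and T. Kloks, "Approximating treewidth, pathwidth, frontsize, and shortest elimination tree," *Journal of Algorithms*, vol. 18, 1995.

[16] D. Dereniowski and A. Nadolski, "Vertex rankings of chordal graphs and weighted trees," *Information Processing Letters*, vol. 98, 2006.

[17] C. Chekuri and J. Chuzhoy, "Large-treewidth graph decompositions and applications," in *Proceedings of STOC*, 2013; arXiv:1304.1577.

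[18] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[19] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bulletin of the American Mathematical Society*, vol. 43, 2006.
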